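# Causal Parallax: Recovering a Confounded Latent Causal Model from Logarithmically Many Fragmented Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

In fragmented causal representation learning, each client observes an unknown linear mixture of some of the variables of one latent system and applies one soft intervention to each of them. Earlier work recovers the latent causal order when every step of that order is free of confounding for some client. We show that comparing clients identifies much more, even when no single client has any information about the order. Consider a generic linear system, with cycles and hidden confounding allowed, in which every node that has a child has at least four children or confounded partners. Then the exact mixed graph is the unique sparsest explanation of the clients' second moments. The edge weights are determined up to sign, apart from two explicit two-valued ambiguities. If every pair of the $p$ variables is confounded, $O(\log p)$ random clients identify all weights and all latent variables up to scale, for every directed graph, apart from one unavoidable reflection. In general $O(\kappa+\log p)$ clients suffice, where $\kappa$ is a congestion parameter of the graph. For recovery of the weights, this order and the number four are both optimal.

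## 1 Introduction

Causal representation learning (CRL) seeks latent causal variables, and the mechanisms linking them, from observations in which the variables are mixed. Soft interventions are often the only kind available, and in linear models their reach is limited. One per node identifies the transitive closure of the latent graph (Squires et al., 2023). In general, some mixing among the variables survives any number of them (Jin and Syrgkanis, 2023). Both results assume independent noises.

Xu and Zhang (2026) introduced a setting in which several clients each access only part of the latent system. The variables that a client misses act as confounders. Their method, Jigsaw-CRL, groups confounded variables into blocks and orders the blocks within each client. It recovers the global order if every Hasse edge joins two singleton blocks for some client. This condition can require exponentially many random clients, and it fails for all families of clients under pervasive hidden confounding (Appendix B). We therefore ask: **can clients jointly recover causal structure that is invisible to each of them?**

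They can, because the residual noise of a variable depends on which of its causes are in view. Suppose $b\to a$ has weight $A_{ab}$. A client that accesses $b$ sees the residual $E_a$, while a client that misses $b$ sees $E_a+A_{ab}E_b$. If a third variable is a child of $b$ or is confounded with $b$, the two clients find different correlations between that variable's residual and the residual of $a$. We call this difference *causal parallax*. It survives the unknown mixing, and it points from cause to effect.

**Our Contributions.** **1) Exact graph recovery.** Under a mild graphical condition, parallax identifies every directed and bidirected edge, including transitive edges and cycles. Competing models need not be generic or satisfy the condition (Theorem 1). **2) Weights and latent variables.** We determine the magnitudes of the weights up to two explicit ambiguities (Theorem 2). Under complete confounding we also obtain their signs and the latent variables (Theorem 3). With Gaussian noise and shift interventions, the mixing may be nonlinear (Corollary 1). **3) Optimal requirements.** We show that $O(\kappa+\log p)$ random clients suffice, as do clients with at most four variables each. We give matching lower bounds (Theorem 4 and Proposition 3).

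**Organization.** Section 2 states the model. Section 3 describes what one client determines, and Section 4 gives the global results. Section 5 gives a consistent graph estimator, and Section 6 concludes. Related work is in Appendix A, and the proofs are in Appendices C–H.

## 2 Problem Setup and Client-Specific Residuals

**Notation.** We write $[p]=\{1,\dots,p\}$ and assume $p\ge4$. Submatrices keep the node labels as indices, and $e_j$ is a standard basis vector. For $S\subset\mathbb C$, $\operatorname{acl}(S)$ is the field of complex numbers algebraic over $\mathbb Q(S)$. A tuple is *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every real tuple is generic.

### 2.1 Problem formulation

**Global latent SEM.** The latent variables satisfy
$$Z=AZ+E,\qquad \mathbb E[E]=0,\qquad \operatorname{Cov}(E)=\Sigma\succ0,$$
where $A$ has zero diagonal and $B=(I-A)^{-1}$ exists. We scale the variables so that $\Sigma$ has unit diagonal.

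The mixed graph $\mathcal G$ has an edge $b\to a$ if $A_{ab}\ne0$, and an edge $a\leftrightarrow b$ if $a\neq b$ and $\Sigma_{ab}\ne0$. Directed cycles are allowed. Let $|\mathcal G|$ be the total number of edges and $\theta$ the tuple of their weights. We write $pa$, $ch$ and $sp$ for parents, children and spouses (bidirected neighbours).

**Fragmented clients.** Client $k\in[K]$ accesses the nodes $O_k\subseteq[p]$ and misses $M_k=[p]\setminus O_k$. It observes $X_k=G_kZ_{O_k}$, where $G_k$ is unknown and has full column rank. We require $I-A_{M_kM_k}$ to be invertible, which is automatic in acyclic models. Samples are not paired across clients or environments.

**Soft interventions.** For each $j\in O_k$, client $k$ has one environment that may change row $j$ of $A$, and row and column $j$ of $\Sigma$. The changes are unknown and may differ between clients. They keep $I-A$ invertible and $\Sigma$ positive definite. Let $\Delta\sigma_k^{(j)}$ be the change in $\Sigma_{jj}$. As in Xu and Zhang (2026), interventions on the same node carry the same label in all clients, and we name nodes by these labels. Their model is the case of acyclic $A$ and diagonal noise covariances.

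**Recovery goal.** The *data* are the covariances $C_k^{(0)}$ of $X_k$ and $C_k^{(j)}$ of $X_k$ under intervention $j$, or equivalently the precision matrices. An *explanation* is any model of the above form, with the same sets $O_k$, that produces these data. We mark its parameters with primes. It is *sparsest* if its graph has the fewest edges among all explanations.

### 2.2 Client-specific residuals

Following Xu and Zhang (2026, Proposition 1), define the residuals of client $k$ by
$$E_k=E_{O_k}+A_{O_kM_k}(I-A_{M_kM_k})^{-1}E_{M_k},\qquad \Sigma_k=\operatorname{Cov}(E_k).\tag{1}$$
We write $E_{k,i}$ for the residual of node $i$. For distinct $i,j\in O_k$, let $\rho_{k,ij}$ be the correlation of $E_{k,i}$ and $E_{k,j}$, and put $r_{k,ij}=\rho_{k,ij}^2$. The tuple $r=r(\theta)$ is a rational function of $\theta$ with rational coefficients, and it is regular at $\theta=0$. Finally, put $\Gamma_k=G_kB_{O_kO_k}$.

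**Proposition 1.** *The matrix $\Gamma_k$ has full column rank, $Z_{O_k}=B_{O_kO_k}E_k$, and*
$$C_k^{(0)}=\Gamma_k\Sigma_k\Gamma_k^\top,\qquad C_k^{(j)}-C_k^{(0)}=\Gamma_k\big(e_jw_{kj}^\top+w_{kj}e_j^\top+\gamma_{kj}e_je_j^\top\big)\Gamma_k^\top .$$
*Here $w_{kj}$ and $\gamma_{kj}$ are rational in $\theta$ and the parameters of the intervention. The vector $w_{kj}$ does not involve $\Delta\sigma_k^{(j)}$, and $\gamma_{kj}$ is a nonconstant affine function of $\Delta\sigma_k^{(j)}$.*

## 3 Client-level Identifiability from Covariance Perturbations

### 3.1 Client-level assumption

**Assumption 1 (Genericity).** (i) $\theta$ is generic. (ii) The numbers $\Delta\sigma_k^{(j)}$ are algebraically independent over the field $\mathbb F_0$ generated by $\theta$ and all other intervention parameters.

For any choice of those other parameters, part (ii) holds for almost all variance changes. In particular, the interventions need not change any edge weight.

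### 3.2 What one client determines

**Lemma 1 (Two candidate directions).** *Under Assumption 1, suppose $g\ne0$ and the quadratic form $x^\top(C_k^{(j)}-C_k^{(0)})x$ vanishes on $g^\perp$. Then $g$ is parallel to $\Gamma_ke_j$ or to $\Gamma_k(e_j+2w_{kj}/\gamma_{kj})$.*

So a client knows each column of $\Gamma_k$ up to scale and a binary choice. The correct choices give $\Sigma_k$ up to diagonal scaling. The next result shows that, when confounding is unrestricted, the data contain nothing more.

**Proposition 2 (Residual correlations exhaust the data).** *Suppose a global SEM $(A',\Sigma')$ satisfies $\Sigma_k'=D_k\Sigma_kD_k$ for all $k$, with $D_k$ invertible and diagonal. Then it extends to an explanation whose interventions change only noise covariances. If the true interventions only increase variances, so do the new ones.*

For a single client, we may take $\Sigma'_{O_1O_1}$ to be the correlation matrix of $E_1$ and choose $A'_{O_1O_1}$ freely, leaving the other nodes isolated. Its data are therefore compatible with every directed graph on $O_1$, even if $O_1=[p]$.

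## 4 Global Recovery Across Clients

### 4.1 Witnesses and coverage

Call the nodes of $N(b)=ch(b)\cup sp(b)$ the *witnesses* of $b$.

**Assumption 2 (Four witnesses).** Every node that has a child has at least four witnesses.

Fix a subgraph $\mathcal G^\circ\subseteq\mathcal G$ in which every node that has a child in $\mathcal G$ still has four witnesses. Let $S(i)$ be the set of nodes that $i$ witnesses in $\mathcal G^\circ$. The *load* is $\kappa=\max_i|S(i)|$. The learner need not know $\mathcal G^\circ$.

**Assumption 3 (Cross-client coverage).**

(i) Let $i\ne j$, let $v$ be any node, and put $T=\{i,j,v\}$. On the clients with $T\subseteq O_k$, the constant function $1$ and the functions
$$k\mapsto\mathbf 1[l\in M_k],\qquad l\in(S(i)\cup S(j))\setminus T,$$
are linearly independent. This remains true after any one client is deleted.

(ii) For any four distinct nodes $i,j,b,m$, some client accesses $i,j$ and misses $b,m$.

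No client is required to see any variable free of confounding. These assumptions turn parallax into algebraic information. Let $\theta^v$ be $\theta$ without the directed edges leaving $v$, and let $\theta_{-v}$ be $\theta$ without all edges at $v$. Let $y_v$ be the vector of weights of the edges $l\to v$ and $l\leftrightarrow v$.

**Lemma 2 (Local identifiability).** *Under Assumptions 1(i), 2 and 3, the following hold for every node $v$, also after any one client is deleted.*

- *(a) $\operatorname{acl}(r_{k,ij}:v\in O_k)=\operatorname{acl}(\theta^v)$.*
- *(b) $\operatorname{acl}(r_{k,ij}:v\in O_k\setminus\{i,j\})=\operatorname{acl}(\theta_{-v})$.*
- *(c) The entries $[\Sigma_k]_{vi}$, for $v\in O_k$ and $i\in O_k\setminus\{v\}$, are linear forms in $y_v$ with coefficients in $\mathbb Q(\theta_{-v})$. Their common kernel is zero.*

*In particular, $\operatorname{acl}(r)=\operatorname{acl}(\theta)$.*

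### 4.2 Recovery of the graph

**Theorem 1 (Exact graph recovery).** *Under Assumptions 1–3, every explanation has at least $|\mathcal G|$ edges. Every sparsest explanation has graph $\mathcal G$ and generic weights, and satisfies $\Gamma_k'=\Gamma_kD_k$ with each $D_k$ invertible and diagonal.*

The proof has two parts. A wrong choice in Lemma 1 would let one client's correlations move while all others stay fixed, which Lemma 2 forbids. Intersecting the fields in Lemma 2 then shows that the weights of a sparsest explanation on each pair of nodes are algebraic over the true weights on the same pair.

### 4.3 Recovery of the weights and latent variables

This pairwise dependence lets us switch off edges in both models at once. For a set $\mathcal P$ of unordered pairs of nodes, let $\theta_{\mathcal P}$ be $\theta$ with the weights on all other pairs set to zero.

**Lemma 3 (Switching off edges).** *Under Assumptions 1–3, let $\theta'$ belong to a sparsest explanation. Let $R$ be a rational function over $\mathbb Q$ that is regular at the origin. If $R(\theta)=R(\theta')$, then $R(\theta_{\mathcal P})=R(\theta'_{\mathcal P})$ for every $\mathcal P$.*

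Identification of the weights thereby reduces to graphs on at most four nodes.

**Theorem 2 (Weight recovery).** *Under Assumptions 1–3, every sparsest explanation has $|\Sigma'_{ab}|=|\Sigma_{ab}|$ for all $a,b$. It also has $|A'_{ab}|=|A_{ab}|$, except possibly when both $b\to a$ and $a\leftrightarrow b$ are edges and one of the following holds.*

- *(a) $ch(b)=\{a\}$ and $sp(a)=\{b\}$. The only other possibility is $|1/A'_{ab}|=|1/A_{ab}+2\Sigma_{ab}|$.*
- *(b) $sp(b)\subseteq ch(b)$ and $pa(b)\subseteq\{a\}$. The only other possibility is $|A'_{ab}|=|A_{ab}+2\Sigma_{ab}|$.*

Neither exception occurs when $\Sigma$ is diagonal. The strongest conclusion holds at the opposite extreme, where each client consists of a single block.

Call $b$ a *universal source* if it has no parent and is a parent of every other node. There is at most one such node. The *mirror* at $b$ keeps $\Sigma$ and replaces $A_{ab}$ by $-A_{ab}-2\Sigma_{ab}$ for all $a\neq b$.

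**Theorem 3 (Full recovery under complete confounding).** *Let $p\ge5$, let every pair of nodes be joined by a bidirected edge, and let the directed edges be arbitrary. Then Assumption 2 holds with $\kappa=4$. Under Assumptions 1 and 3, every sparsest explanation satisfies one of the following, after the signs of its variables are suitably chosen.*

- *(i) $A'=A$, $\Sigma'=\Sigma$, and $G_k'=\pm G_k$ for every $k$.*
- *(ii) $\mathcal G$ has a universal source $b$, and $(A',\Sigma')$ is the mirror at $b$. Up to one sign per client, clients that miss $b$ recover their true variables. The others recover $Z_b$ and, for $a\ne b$, the variables $Z_a-2\operatorname{Cov}(Z_a,Z_b)Z_b$.*

*If a universal source exists, its mirror is always a sparsest explanation.*

Thus, in the absence of a universal source, each client recovers each of its variables up to scale, with no mixing within blocks or with ancestors.

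**Corollary 1 (Nonlinear mixing).** *Consider instead the class of models with Gaussian $E$, arbitrary injective Borel maps $X_k=f_k(Z_{O_k})$, and interventions that add an unknown nonzero constant to $E_j$. Take the laws of the observations as the data. Under Assumptions 1(i), 2 and 3, the conclusions of Theorems 1–3 about the graph, the weights and the latent variables hold in this class.*

### 4.4 The number of clients

**Theorem 4 (Sufficient designs).** *Let $\mathcal G$ satisfy Assumption 2 with load $\kappa$.*

- *(i) Put each node in each $O_k$ independently with probability $q\in(0,1)$, and let $\lambda=\min(q,1-q)$. Then Assumption 3 fails with probability at most $5p^44^\kappa\exp(-\lambda^4\lfloor K/2\rfloor)$. For fixed $q$, $K=O(\kappa+\log p)$ clients therefore suffice with high probability.*
- *(ii) For $p\ge5$, Assumption 3 holds if every set of three or four nodes equals $O_k$ for two clients $k$.*

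**Proposition 3 (Sharpness).** *The following hold for every family of $K$ clients.*

- *(a) Take a complete DAG together with all bidirected edges, so that $\kappa=4$ for $p\ge5$. If $K<\log_2p$, a continuum of weight tuples on $\mathcal G$ explains the data, and so does a sparser graph.*
- *(b) For $p\ge\kappa+4$, there is a DAG satisfying Assumption 2 with load $\kappa$ for which, if $K<2\kappa/3$, a continuum of weight tuples explains the data of a generic model with variance-increasing interventions.*
- *(c) There is a graph whose only node with children has three witnesses, and for which the conclusion of Theorem 2 fails on an open set of weights.*

## 5 Finite-sample Method

Suppose each environment supplies $n$ independent samples with finite fourth moments, and let $\widehat C$ be the tuple of sample covariances. Let $\mathcal M(\mathcal G')$ be the set of data produced by models whose graph is contained in $\mathcal G'$. Define $\widehat{\mathcal G}$ to be a graph with the fewest edges among those satisfying
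$$\operatorname{dist}\big(\widehat C,\mathcal M(\mathcal G')\big)\le n^{-1/3}.$$

**Corollary 2 (Consistency).** *For a fixed model satisfying Assumptions 1–3, $\Pr(\widehat{\mathcal G}=\mathcal G)\to1$ as $n\to\infty$.*

This estimator is an exhaustive search, and we make no claim of computational efficiency.

## 6 Conclusion

Fragmentation is a source of causal information. Different clients see different residuals of the same variable, and these differences identify the exact latent graph from soft interventions. Under complete confounding, where a single client learns nothing about the directed graph, logarithmically many clients identify the whole model up to scale and at most one mirror. Efficient algorithms, sample complexity, and low-rank confounding remain open.

## References

- Anderson, T. W., and Rubin, H. (1956). Statistical inference in factor analysis. *Third Berkeley Symposium*.
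- Asiaee, A., Pal, S., O'Quinn, J., and Long, J. P. (2026). Identifying and estimating sparsest representations of linear Gaussian causal models with hidden confounding. arXiv:2611.39959.
- Buchholz, S., Rajendran, G., Rosenfeld, E., Aragam, B., Schölkopf, B., and Ravikumar, P. (2023). Learning linear causal representations from interventions under general nonlinear mixing. arXiv:2306.02235.
- Connelly, R. (2005). Generic global rigidity. *Discrete Comput. Geom.* 33.
- Drton, M., Hollering, B., and Wu, J. (2023). Identifiability of homoscedastic linear structural equation models using algebraic matroids. arXiv:2308.01821.
- Hollering, B., and Sullivant, S. (2021). Identifiability in phylogenetics using algebraic matroids. *J. Symbolic Comput.* 104.
- Hyttinen, A., Eberhardt, F., and Hoyer, P. O. (2012). Causal discovery of linear cyclic models from multiple experimental data sets with overlapping variables. arXiv:1210.4879.
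- Jin, J., and Syrgkanis, V. (2023). Learning causal representations from general environments: identifiability and intrinsic ambiguity. arXiv:2311.12267.
- Li, A., Pan, Y., and Bareinboim, E. (2024). Disentangled representation learning in non-Markovian causal systems. *NeurIPS*.
- Li, P. (2026). Common-DAG support from targeted covariance changes under confounding. arXiv:2611.15052.
- Ni, Y. (2026). IV-CRL: Instrumental-variable causal representation learning with correlated disturbances. arXiv:2612.16087.
- Odlyzko, A. M. (1988). On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory A* 47.
- Raskutti, G., and Uhler, C. (2018). Learning directed acyclic graph models based on sparsest permutations. *Stat* 7.
- Squires, C., Seigal, A., Bhate, S., and Uhler, C. (2023). Linear causal disentanglement via interventions. arXiv:2211.16467.
- Sturma, N., Squires, C., Drton, M., and Uhler, C. (2023). Unpaired multi-domain causal representation learning. *NeurIPS*.
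- Tanigawa, S. (2015). Sufficient conditions for the global rigidity of graphs. *J. Combin. Theory B* 113.
- Varıcı, B., Acartürk, E., Shanmugam, K., Kumar, A., and Tajer, A. (2025). Score-based causal representation learning: linear and general transformations. *JMLR*.
- Xu, D., Hyvärinen, A., and Magliacane, S. (2026). Causal discovery for linear models with latent confounding via multi-domain identifiable representation learning. arXiv:2610.28134.
- Xu, H., and Zhang, C. (2026). Jigsaw-CRL: Recovering global latent causal order from fragmented multi-client interventions. arXiv:2608.28991.
- Yao, D., et al. (2024). Multi-view causal representation learning with partial observability. *ICLR*.

## A Related Work

**Soft interventions in one latent space.** Squires et al. (2023) use rank-two precision differences to obtain the transitive closure from soft interventions and the full model from perfect ones. Buchholz et al. (2023) extend this to nonlinear mixing and note that pure shifts do not identify the graph. Corollary 1 shows that they do when several fragments are available. Jin and Syrgkanis (2023) obtain the exact DAG with independent non-Gaussian noise, using $\Theta(p^2)$ single-node interventions in the worst case, and with some mixing left among the variables. Varıcı et al. (2025) obtain it from sufficiently nonlinear mechanisms.

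**CRL with hidden confounding.** Li et al. (2024) give disentanglement criteria for a known confounded graph. Ni (2026) identifies an unknown acyclic graph with correlated noises from total-effect directions, which correspond to the columns of $\Gamma_k$, by assuming a sparse mixing matrix. Our mixing matrices are unrestricted. Xu, Hyvärinen and Magliacane (2026) recover mixed graphs on observed variables by first identifying the noises. The binary ambiguity of Lemma 1 also appears in Li (2026).

**Multiple views and overlapping variables.** The closest work is Xu and Zhang (2026), from which we take the setting, the residuals (1), and the rank-two structure of the perturbations. They merge orders found within clients, whereas we compare numerical invariants between clients. Yao et al. (2024) use paired views, and Sturma et al. (2023) match non-Gaussian sources across unpaired domains. Hyttinen et al. (2012) treat cyclic confounded models on overlapping sets of observed variables under randomized experiments.

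**Algebraic methods.** Selecting the sparsest model follows Raskutti and Uhler (2018). The dimension comparison in Lemma E.1 is a known device, used by Asiaee et al. (2026) to identify mixed graphs on observed variables up to algebraic equivalence. Hollering and Sullivant (2021) and Drton et al. (2023) distinguish models through Jacobian ranks. Our passage from local to global uniqueness is inspired by rigidity theory (Connelly, 2005), especially the theorem that vertex-redundant rigidity implies global rigidity (Tanigawa, 2015). We use none of its results. Our use of three witnesses at a time is the three-indicator argument of factor analysis (Anderson and Rubin, 1956).

## B Discussion of Assumptions

**Assumption 1.** Genericity is relative to the graph, so $A$ and $\Sigma$ may have any zero pattern. It excludes constraints among the nonzero entries, such as those created when one hidden factor accounts for all confounding.

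**Assumptions 2 and 3.** The load can be far below the in-degree. Consider the DAG with $n\ge4$ sources, $n$ sinks, all $n^2$ edges between them, and diagonal $\Sigma$. A 4-regular bipartite subgraph gives $\kappa=4$, so $O(\log n)$ random clients suffice. Assumption 3 of Xu and Zhang (2026) instead needs each sink to be a singleton block for some client. That client must access all sources or no other sink, which has probability at most $q^n+(1-q)^{n-1}$. Under complete confounding, no client has two distinct blocks at all.

**Signs.** Absolute values cannot be dropped from Theorem 2, even up to sign changes of the variables. Let $\mathcal G$ be a bidirected cycle through all nodes, with small weights, and suppose no client accesses every node. Each client sees a union of paths, so reversing the sign of one weight changes each $\Sigma_k$ only by diagonal signs. Proposition 2 then applies.

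## C Proofs of Propositions 1 and 2 and Lemma 1

**Proof of Proposition 1.** Write $O=O_k$, $M=M_k$, and write (1) as $E_k=LE$. The identity $B(I-A)=I$ gives $B_{OM}=B_{OO}A_{OM}(I-A_{MM})^{-1}$, so $B_{O,:}=B_{OO}L$. Hence $B_{OO}$ is invertible, $Z_O=B_{OO}E_k$, and $X_k=\Gamma_kE_k$.

Let the intervention add $\delta^\top$ to row $j$ of $A$, and let $\widetilde Z,\widetilde E$ be the new variables and noises. Put $\widehat E=(I-A)\widetilde Z$ and $\beta=B^\top\delta$. Then $\widehat E=\widetilde E+e_j\beta^\top\widehat E$. So $\widehat E_i=\widetilde E_i$ for $i\ne j$, and
$$\widehat E_j=\Big(\widetilde E_j+\sum_{i\ne j}\beta_i\widetilde E_i\Big)\Big/(1-\beta_j).$$
Here $1-\beta_j=\det(I-A-e_j\delta^\top)/\det(I-A)\ne0$. It follows that
$$\operatorname{Cov}(\widehat E)-\Sigma=e_ju^\top+ue_j^\top+\gamma e_je_j^\top,\qquad u_j=0,$$
where $u$ does not involve $\Delta\sigma_k^{(j)}$ and $\gamma$ is affine in it with slope $(1-\beta_j)^{-2}$. The new observation is $\Gamma_kL\widehat E$, and $Le_j=e_j$. Take $w_{kj}=Lu$ and $\gamma_{kj}=\gamma$. ∎

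**Proof of Lemma 1.** The form equals $(x^\top\Gamma_ke_j)\,(x^\top\Gamma_k(\gamma_{kj}e_j+2w_{kj}))$. Since $\gamma_{kj}$ is transcendental over $\mathbb F_0$, it is nonzero, and so are both linear factors. A hyperplane contained in the union of two hyperplanes equals one of them. ∎

**Proof of Proposition 2.** Put $\Gamma_k'=\Gamma_kD_k^{-1}$ and $G_k'=\Gamma_k'(B'_{O_kO_k})^{-1}$. This reproduces $C_k^{(0)}$. By Proposition 1 and its proof, $C_k^{(j)}=\Gamma_k'W\Gamma_k'^\top$ for some $W\succ0$ that agrees with $\Sigma_k'$ outside row and column $j$.

There is a variable $Y$ such that replacing $E'_{k,j}$ by $Y$ gives the residual vector covariance $W$. Indeed, take a suitable linear combination of the $E'_{k,i}$, $i\ne j$, plus an independent noise of positive variance. Replace the noise $E_j'$ by $Y-(E'_{k,j}-E'_j)$. By (1), this turns $E'_{k,j}$ into $Y$ and leaves the other residuals unchanged. The independent term keeps the noise covariance positive definite.

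If the true intervention only adds $\Delta\sigma>0$ to a variance, simply add $[D_k]_{jj}^2\Delta\sigma$ to $\Sigma'_{jj}$ instead. ∎

## D Proof of Lemma 2

The following facts hold for every graph and can be read off from (1). Let $v\in O_k$.

- **(D1)** $\Sigma_k$ involves no directed edge leaving $v$.
- **(D2)** If $v\notin\{i,j\}$, then $[\Sigma_k]_{ij}$ involves no edge at $v$. This includes $i=j$.
- **(D3)** For $i\in O_k\setminus\{v\}$, $[\Sigma_k]_{vi}$ is a linear form in $y_v$, in which $\Sigma_{vi}$ has coefficient $1$. The entry $[\Sigma_k]_{vv}$ is a polynomial of degree at most two in $y_v$, has constant term $1$, and does not involve $\Sigma_{vi}$. All coefficients lie in $\mathbb Q(\theta_{-v})$.

Facts (D1) and (D2) give the inclusions $\subseteq$ in (a) and (b). By the Jacobian criterion for algebraic independence, equality follows if the relevant Jacobian of $r$ has full column rank somewhere. We may use $\rho$ instead, which is analytic near the origin. Indeed, $dr_{k,ij}=2\rho_{k,ij}\,d\rho_{k,ij}$, so the two Jacobians have the same rank on a dense open set there.

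Expanding (1) at the origin gives $[\Sigma_k]_{ii}=1+O(\|\theta\|^2)$. For $i\ne j$, both $[\Sigma_k]_{ij}$ and $\rho_{k,ij}$ equal
$$\Sigma_{ij}+\sum_{l\in M_k}\big(A_{il}\Sigma_{jl}+A_{jl}\Sigma_{il}+A_{il}A_{jl}\big)+O(\|\theta\|^3).\tag{2}$$

Let $\theta^\circ$ have weight $1$ on the edges of $\mathcal G^\circ$ and weight $0$ elsewhere. For $i\neq l$ put $\omega_{il}=A^\circ_{il}+\Sigma^\circ_{il}$, which is nonzero exactly when $l\in S(i)$. Evaluate the Jacobian at $\varepsilon\theta^\circ$ and divide the columns of the directed edges by $\varepsilon$. As $\varepsilon\to0$, it converges to the linear map
$$J(\dot A,\dot\Sigma)_{k,ij}=\dot\Sigma_{ij}+\sum_{l\in M_k}\big(\dot A_{il}\omega_{jl}+\dot A_{jl}\omega_{il}\big),$$
where $\dot A,\dot\Sigma$ are supported on $\mathcal G$. It suffices to show that the relevant restrictions of $J$ are injective.

Fix $i\ne j$, and suppose $J_{k,ij}=0$ for all clients that access $i,j,v$, except possibly one. Assumption 3(i) gives
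$$\dot\Sigma_{ij}=0,\qquad \dot A_{il}\omega_{jl}+\dot A_{jl}\omega_{il}=0\quad\text{for all }l\notin\{i,j,v\}.\tag{3}$$

In case (b), (3) holds for all pairs avoiding $v$. Let $l\ne v$ have a child. It has three witnesses $j_1,j_2,j_3$ in $\mathcal G^\circ$ different from $v$. By (3), any two of the three numbers $\dot A_{j_sl}/\omega_{j_sl}$ sum to zero, so all three vanish. Applying (3) to $(i,j_1)$ gives $\dot A_{il}=0$ for every other $i\notin\{l,v\}$. This proves (b). In case (a), $i=v$ is also allowed, which gives $\dot A_{vl}=0$ and $\dot\Sigma_{vj}=0$.

For (c), the coefficient matrix of the linear forms is their Jacobian with respect to $y_v$. By (2), the same rescaling makes it converge to the block of $J$ with columns $y_v$ and rows $(k,vi)$. For clients that access $v$, these columns of $J$ vanish in all other rows. So the block is injective by case (a). Some maximal minor is therefore a nonzero rational function, and it is nonzero at generic $\theta$.

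Finally, applying (a) to two different nodes gives $\operatorname{acl}(r)=\operatorname{acl}(\theta)$. ∎

## E Proofs of Theorem 1 and Corollary 2

We first encode the choices in Lemma 1. Let $\tau$ be a set of pairs $(k,j)$ for which $w_{kj}$ is not a multiple of $e_j$. For $t=(t_{kj})_{(k,j)\in\tau}$, put
$$U_k(t)=I+\sum_{j:(k,j)\in\tau}t_{kj}w_{kj}e_j^\top.$$
Let $\tilde r(t)$ be the tuple of squared correlations of the matrices $U_k(t)^{-1}\Sigma_kU_k(t)^{-\top}$. It is rational over $\mathbb F_0$, regular at $t=0$, and satisfies $\tilde r(0)=r(\theta)$.

The numbers $t^*_{kj}=2/\gamma_{kj}$ are algebraically independent over $\mathbb F_0$. Hence each $U_k(t^*)$ is invertible and $\tilde r(t^*)$ is defined.

For a graph $\mathcal G'$, let $\mathcal I(\mathcal G')$ be the ideal of polynomials over $\mathbb Q$ that vanish identically on the map $r$ of $\mathcal G'$.

**Lemma E.1 (No wrong choices).** *Suppose $|\mathcal G'|\le|\mathcal G|$ and $\mathcal I(\mathcal G')$ vanishes at $\tilde r(t^*)$. Then $|\mathcal G'|=|\mathcal G|$ and $\tau=\emptyset$. Moreover, some generic complex tuple $\theta'$ on $\mathcal G'$ has $r(\theta')=r(\theta)$.*

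*Proof.* Let $f\in\mathcal I(\mathcal G')$. Algebraic independence of $t^*$ gives
$$f(\tilde r(t))=0\quad\text{identically in }t.\tag{4}$$
Setting $t=0$ and using the genericity of $\theta$ gives $\mathcal I(\mathcal G')\subseteq\mathcal I(\mathcal G)$. Both ideals are prime. The first has dimension at most $|\mathcal G'|$, and the second has dimension $|\mathcal G|$ by Lemma 2. So they are equal, and $|\mathcal G'|=|\mathcal G|$.

The field generated by the map $r$ of $\mathcal G'$ is thus isomorphic to $\mathbb Q(r(\theta))$. The field of all rational functions in the weights of $\mathcal G'$ is algebraic over it. Extending the isomorphism to an embedding of this larger field into $\mathbb C$ gives $\theta'$.

Now suppose $(k,j)\in\tau$. Write $w=w_{kj}$ and choose $i\ne j$ with $w_i\ne0$. By Lemma 2 with client $k$ deleted, $r_{k,ij}(\theta)$ is algebraic over the coordinates of the other clients. So some $f\in\mathcal I(\mathcal G)=\mathcal I(\mathcal G')$ becomes a nonzero polynomial in $r_{k,ij}$ alone when those coordinates take their true values.

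In (4), set all entries of $t$ to zero except $t_{kj}=z$. The other clients keep their true coordinates, so $\tilde r_{k,ij}$ takes only finitely many values as $z$ varies. But for small real $z$ it is the squared correlation of
$$E_{k,j}\qquad\text{and}\qquad E_{k,i}-\frac{zw_i}{1+zw_j}E_{k,j}.$$
Since $\Sigma_k\succ0$, this correlation is strictly monotone in $z$, a contradiction. ∎

**Lemma E.2 (Locality).** *Let $|\mathcal G'|=|\mathcal G|$, and let $\theta'$ be a generic complex tuple on $\mathcal G'$ with $r(\theta')=r(\theta)$. Then $\mathcal G'=\mathcal G$, and for all $a\ne b$,*
$$\operatorname{acl}(\Sigma'_{ab})=\operatorname{acl}(\Sigma_{ab}),\qquad \operatorname{acl}(A'_{ab},\Sigma'_{ab})=\operatorname{acl}(A_{ab},\Sigma_{ab}).\tag{5}$$

*Proof.* For subsets $S_1,S_2$ of an algebraically independent set, we have the standard identity
$$\operatorname{acl}(S_1)\cap\operatorname{acl}(S_2)=\operatorname{acl}(S_1\cap S_2).\tag{6}$$
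Apply Lemma 2 to $\theta$, and facts (D1) and (D2) to $\theta'$. For every $v$, this gives
$$\theta_{-v}\subset\operatorname{acl}(\theta'_{-v}),\qquad \theta^v\subset\operatorname{acl}(\theta'^{\,v}).$$

Let $\theta_{\{a,b\}}$ denote the weights on the pair $\{a,b\}$. Intersecting the first inclusion over all $v\notin\{a,b\}$ gives $\theta_{\{a,b\}}\subset\operatorname{acl}(\theta'_{\{a,b\}})$. So each pair carries at least as many edges in $\mathcal G'$ as in $\mathcal G$. The totals agree, so the counts agree on each pair, and
$$\operatorname{acl}(\theta_{\{a,b\}})=\operatorname{acl}(\theta'_{\{a,b\}}).\tag{7}$$
The weight $A_{ab}$ belongs to $\theta^a$, and $\Sigma_{ab}$ belongs to both $\theta^a$ and $\theta^b$. The second inclusion and (6) therefore give
$$A_{ab}\in\operatorname{acl}(A'_{ab},\Sigma'_{ab}),\qquad \Sigma_{ab}\in\operatorname{acl}(\Sigma'_{ab}).\tag{8}$$

Take a client that accesses $a$ and $b$. By (D1)–(D3), $r_{k,ab}(\theta')=(\Sigma'_{ab}+c_1)^2/c_2$, where $c_1$ and $c_2\ne0$ involve only weights on other pairs. Likewise, $r_{k,ab}(\theta)$ involves only $\Sigma_{ab}$ and weights on other pairs. By (7), $\Sigma'_{ab}$ is algebraic over $\Sigma_{ab}$ and the true weights on other pairs. It is also algebraic over $\theta_{\{a,b\}}$. Hence $\Sigma'_{ab}\in\operatorname{acl}(\Sigma_{ab})$ by (6).

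This proves the first identity in (5), so the bidirected edges agree. Comparing transcendence degrees in (8) now shows that every directed edge of $\mathcal G$ lies in $\mathcal G'$. Thus $\mathcal G'=\mathcal G$, and the second identity follows from (8). ∎

**Proof of Theorem 1.** Take an explanation with $|\mathcal G'|\le|\mathcal G|$. Proposition 1, applied to this explanation, shows that the form of $C_k^{(j)}-C_k^{(0)}$ vanishes on $(\Gamma_k'e_j)^\perp$. By Lemma 1, $\Gamma_k'=\Gamma_kU_k(t^*)D_k$ for some $\tau$ and invertible diagonal matrices $D_k$. Comparing the two expressions for $C_k^{(0)}$ gives $r(\theta')=\tilde r(t^*)$.

By Lemma E.1, $|\mathcal G'|=|\mathcal G|$ and $\tau=\emptyset$. Therefore
$$\Gamma_k'=\Gamma_kD_k,\qquad \Sigma_k'=D_k^{-1}\Sigma_kD_k^{-1}.\tag{9}$$
So $r(\theta')=r(\theta)$, which has transcendence degree $|\mathcal G'|$. This forces $\theta'$ to be generic, and Lemma E.2 applies. ∎

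**Proof of Corollary 2.** The sampling error is $O_P(n^{-1/2})$, and there are finitely many graphs. It therefore suffices to show that if $|\mathcal G'|\le|\mathcal G|$ and the data lie in the closure of $\mathcal M(\mathcal G')$, then $\mathcal G'=\mathcal G$.

Take approximating models and rescale the columns of their matrices $\Gamma_k'$ to unit length. Along a subsequence these converge. The limiting columns satisfy the hypothesis of Lemma 1, so the limits have the form $\Gamma_kU_k(t^*)D_k$ and have full column rank. The squared residual correlations therefore converge to $\tilde r(t^*)$, where $\mathcal I(\mathcal G')$ must vanish. Lemmas E.1 and E.2 finish the proof. ∎

## F Proof of Lemma 3

By Theorem 1 and Lemma E.2, $\theta'$ is generic on $\mathcal G$ and satisfies (5). Let $\Omega=\operatorname{acl}(\theta)$, a countable field containing $\theta'$. Choose tuples $x^{(n)}\to0$, indexed by the edges, each algebraically independent over $\Omega$.

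Let $\varphi_n:\Omega\to\mathbb C$ be a field embedding that fixes $\operatorname{acl}(\theta_{\mathcal P})$ and sends $\theta_e$ to $x_e^{(n)}$ for every edge $e$ outside $\mathcal P$. Then $R(\varphi_n\theta)=R(\varphi_n\theta')$ and $\varphi_n\theta\to\theta_{\mathcal P}$. By (5), $\varphi_n$ fixes $\theta'_{\mathcal P}$. The denominator of $R$ is nonzero at the origin, so by genericity it is nonzero at $\theta_{\mathcal P}$ and at $\theta'_{\mathcal P}$. It remains to prove that $\varphi_n(z)\to0$ for each weight $z\in\{A'_{ab},\Sigma'_{ab}\}$ with $\{a,b\}\notin\mathcal P$.

**Step 1: an embedding that moves only the edges at $a$.** Let $\mathbb F=\operatorname{acl}(\theta_{-a})=\operatorname{acl}(\theta'_{-a})$, and let $u$ list the nonzero entries of $(A_{ab},\Sigma_{ab})$. By (5), $f(u,z)=0$ for an irreducible polynomial $f$ over $\overline{\mathbb Q}$. Hence $f(\varphi_nu,\varphi_nz)=0$.

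Since $\overline{\mathbb Q}$ is algebraically closed, $f$ stays irreducible over $\mathbb F$. The weights at $a$ are algebraically independent over $\mathbb F$. By Gauss's lemma, $f(u,\cdot)$ is therefore a scalar multiple of the minimal polynomial of $z$ over $\mathbb F(\theta)$. So there is an embedding $\psi_n:\Omega\to\mathbb C$ that fixes $\mathbb F$, sends $\theta_e$ to $x_e^{(n)}$ for every edge $e$ at $a$, and sends $z$ to $\varphi_n(z)$.

**Step 2: the limit.** For distinct $a,i\in O_k$, we have
$$[\Sigma_k']_{ai}^2=r_{k,ai}(\theta)\,[\Sigma_k']_{ii}\,[\Sigma_k']_{aa}.$$
Apply $\psi_n$, and put $y^{(n)}=\psi_n(y_a')$. By (D2) and (D3), the first factor on the right tends to zero, the second is fixed, and the third is $O(1+\|y^{(n)}\|^2)$. By Lemma 2(c) applied to $\theta'$, the left sides are the squares of fixed linear forms in $y^{(n)}$ with zero common kernel. Thus
$$\|y^{(n)}\|^2\le o(1)\,\big(1+\|y^{(n)}\|^2\big),$$
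so $y^{(n)}\to0$. Since $\varphi_n(z)$ is a coordinate of $y^{(n)}$, the proof is complete. ∎

## G Proofs of Theorems 2 and 3 and Corollary 1

To *keep* a set of pairs means to apply Lemma 3 with that set as $\mathcal P$. Assumption 3 supplies every client used below.

### G.1 Proof of Theorem 2

Keep $\{a,b\}$, and use a client that accesses both nodes. Then $r_{k,ab}=\Sigma_{ab}^2$, so $|\Sigma'_{ab}|=|\Sigma_{ab}|$.

Now fix a node $b$ that has a child. For $i\in N(b)$, put
$$\alpha_i=A_{ib},\quad s_i=\Sigma_{ib},\quad u_i=\alpha_i+s_i,\quad n_i=\sqrt{1-s_i^2+u_i^2},\quad \pi_i=(u_i,s_i)/n_i.$$
Here $u_i\ne0$ by genericity, and $s_i'=\pm s_i$. Call $i$ a *pure child* if $s_i=0$, a *pure spouse* if $\alpha_i=0$, and a *bow* otherwise. Call $i$ *good* if $u_i'^2=u_i^2$. Pure spouses are good.

Write $\langle x,y\rangle=x_1y_1-x_2y_2$. For distinct $i,j\in N(b)$, keep $\{i,b\}$ and $\{j,b\}$, and use a client that accesses $i,j$ and misses $b$. The residuals are $E_i+\alpha_iE_b$ and $E_j+\alpha_jE_b$, and their correlation is $\langle\pi_i,\pi_j\rangle$. Hence
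$$\langle\pi_i',\pi_j'\rangle=\pm\langle\pi_i,\pi_j\rangle.\tag{10}$$

**Step 1: if there are two bows $j,l$, both are good.** Take an embedding $\varphi:\operatorname{acl}(\theta)\to\mathbb C$ that fixes $\operatorname{acl}(\alpha_j,s_j)$ and sends $(\alpha_l,s_l)$ to a pair algebraically independent over $\operatorname{acl}(\theta)$. By (5), it fixes $\pi_j$ and $\pi_j'$. It sends the transcendental ratio $u_l'/s_l'$ outside $\operatorname{acl}(\theta)$, so $\pi_l'$ and $\varphi\pi_l'$ are linearly independent.

Equation (10) for $(j,l)$ and its image under $\varphi$ therefore give $\pi_j'=\Lambda\pi_j$, for a matrix $\Lambda$ over the field $\operatorname{acl}(\alpha_l,s_l,\varphi\alpha_l,\varphi s_l)$. Since $1-\langle\pi_j,\pi_j\rangle=n_j^{-2}$, we have $\operatorname{acl}(\pi_j)=\operatorname{acl}(\alpha_j,s_j)$. So the coordinates of $\pi_j$ are algebraically independent over this field. The equality $s_j'^2=s_j^2$ says that
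$$(\Lambda x)_2^2\,\big(1-\langle x,x\rangle\big)=x_2^2\,\big(1-\langle\Lambda x,\Lambda x\rangle\big)$$
at $x=\pi_j$, hence identically in $x$. The quadratic terms give $(\Lambda x)_2^2=x_2^2$. Thus $n_j'=n_j$, and $j$ is good. The same argument applies to $l$.

**Step 2: all of $N(b)$ is good, except in case (a).** Put $x_j=u_j/n_j\ne0$. A node $j$ is good exactly when $x_j'^2=x_j^2$.

Suppose there is a pure child $i$. Then (10) gives $x_i'^2x_j'^2=x_i^2x_j^2$ for all $j\ne i$, so one good node makes all nodes good. Since $|N(b)|\ge4$, there is a pure spouse, or there are two bows, or there are three pure children. The first two cases supply a good node. In the third, the three pairwise products determine the three squares, so these children are good.

Suppose there is no pure child. By Step 1, the only remaining case is that $b$ has a single child $a$, which is a bow.

- If $a$ has a spouse $i\ne b$, keep $\{a,b\}$ and $\{a,i\}$, and use a client that accesses $a,i$ and misses $b$. Then $r_{k,ai}=\Sigma_{ai}^2/n_a^2$. So $n_a'=n_a$, and $a$ is good.
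- Otherwise we are in case (a). Apply (10) to $a$ and a pure spouse of $b$ to get $\alpha_a'^2/n_a'^2=\alpha_a^2/n_a^2$. This is equivalent to $(1/\alpha_a'+s_a')^2=(1/\alpha_a+s_a)^2$, which gives the two stated possibilities.

**Step 3: a common sign.** Assume that all of $N(b)$ is good. Pure children then have $|\alpha_i'|=|\alpha_i|$. For each spouse $i$, put $\mu_i=u_i's_i'/(u_is_i)\in\{\pm1\}$. Squaring (10) gives $\mu_i\mu_j=1$, so all $\mu_i$ equal one sign $\mu$. For every $i\in N(b)$,
$$(\alpha_i',s_i')=\begin{cases}\pm(\alpha_i,\ s_i)&\text{if }\mu=1,\\ \pm(-\alpha_i-2s_i,\ s_i)&\text{if }\mu=-1.\end{cases}\tag{11}$$
If $b$ has no spouse, take $\mu=1$. A pure spouse forces $\mu=1$. So $\mu=-1$ implies $sp(b)\subseteq ch(b)$.

**Step 4: if $\mu=-1$ and $a\in sp(b)$, then $pa(b)\subseteq\{a\}$.** Suppose $b$ has a parent $m\ne a$. Choose $j\in N(b)\setminus\{a,m\}$, which is a child of $b$ by Step 3. Keep $\{a,b\}$, $\{j,b\}$ and $\{m,b\}$, and use a client that accesses $a,j$ and misses $b,m$. For $i\in\{a,j\}$ the residual is $E_i+\alpha_i\xi$, where
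$$\xi=h(E_b+A_{bm}E_m),\qquad h=(1-A_{bm}A_{mb})^{-1}.$$
Put $V=h^2(1+2A_{bm}\Sigma_{bm}+A_{bm}^2)$. Then
$$r_{k,aj}=\frac{\big(h(\alpha_as_j+\alpha_js_a)+\alpha_a\alpha_jV\big)^2}{(1+2h\alpha_as_a+\alpha_a^2V)(1+2h\alpha_js_j+\alpha_j^2V)}.$$

Equate this with its primed version and substitute (11), whose signs cancel. The nonzero numbers among $\alpha_a,s_a,\alpha_j,s_j$ are algebraically independent over $\operatorname{acl}(\theta_{\{m,b\}})$, which contains $h,V,h',V'$. So the equation is an identity in these variables. Setting $\alpha_a=s_j=0$ and dividing by $\alpha_j^2s_a^2$ gives
$$\frac{h^2}{1+\alpha_j^2V}=\frac{(2V'-h')^2}{\big(1+4s_a^2(V'-h')\big)(1+\alpha_j^2V')}.$$
The left side is nonzero and does not involve $s_a$, so $V'=h'$. This means $A'_{bm}(A'_{bm}+A'_{mb}+2\Sigma'_{bm})=0$. Since $m\to b$ is an edge, this contradicts the genericity of $\theta'$.

Steps 3 and 4 show that, outside case (a), a magnitude can change only as described in case (b). ∎

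### G.2 Proof of Theorem 3

Take $\mathcal G^\circ$ to consist of the edges $i\leftrightarrow i\pm1$ and $i\leftrightarrow i\pm2$, with indices modulo $p$. This gives $\kappa=4$.

Case (a) of Theorem 2 cannot occur. Put $\epsilon_{ab}=\Sigma'_{ab}/\Sigma_{ab}\in\{\pm1\}$. By (11), each column $b$ satisfies either $A'_{ab}=\epsilon_{ab}A_{ab}$ for all $a\ne b$, or $A'_{ab}=\epsilon_{ab}(-A_{ab}-2\Sigma_{ab})$ for all $a\neq b$. By Steps 3 and 4, the second alternative makes $b$ a universal source.

For a client that accesses distinct nodes $a,b,c$, the product $\rho_{k,ab}\rho_{k,bc}\rho_{k,ca}$ is rational in the weights. By (9), it is the same in both models. Keeping these three pairs gives $\epsilon_{ab}\epsilon_{bc}\epsilon_{ca}=1$. Hence $\epsilon_{ab}=d_ad_b$, where $d_1=1$ and $d_a=\epsilon_{1a}$. After multiplying each $Z_a'$ by $d_a$, the pair $(A',\Sigma')$ is $(A,\Sigma)$ or its mirror.

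The mirror at a source $b$ preserves every $\Sigma_k$. If $b\in O_k$, this is (D1). Otherwise $E_k$ is a linear image of $(E_a+A_{ab}E_b)_{a\ne b}$ under a map that the mirror does not change. That vector has covariance $\Sigma_{-b,-b}-ss^\top+uu^\top$, and the mirror only replaces $u$ by $-u$. For a universal source the mirror also preserves the graph. By Proposition 2, it is then a sparsest explanation.

In both cases, (9) now reads $D_k\Sigma_kD_k=\Sigma_k$. By (2) and genericity, $\Sigma_k$ has no zero entry, so $D_k=\pm I$. The recovered variables are therefore $\pm B'_{O_kO_k}E_k$, which proves (i). The mirror changes only column $b$ of $B$, by
$$B'_{-b,b}-B_{-b,b}=-2B_{-b,-b}\,u=-2\operatorname{Cov}(Z_{-b},Z_b).$$
Since $E_{k,b}=Z_b$ when $b\in O_k$, this proves (ii). ∎

### G.3 Proof of Corollary 1

Adding $\eta_j$ to $E_j$ shifts $E_k$ by $\eta_je_j$. The log-likelihood ratio against the observational law is thus $\eta_j[\Sigma_k^{-1}E_k]_j$ plus a constant. Injective Borel maps preserve likelihood ratios. So the data determine the centred vector $\ell=\operatorname{diag}(\eta)\Sigma_k^{-1}E_k$ as a function of $X_k$, and hence also
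$$\operatorname{Cov}(\ell)^{-1}\ell=\operatorname{diag}(\eta)^{-1}E_k.$$
Every explanation therefore recovers $E_k$ up to diagonal scaling and satisfies the second identity in (9). Then $r(\theta')=r(\theta)$ has transcendence degree $|\mathcal G|$, so $|\mathcal G'|\ge|\mathcal G|$. The remaining arguments use only these facts. The mirror is again an explanation, because it preserves the law of every $E_k$. ∎

## H Proofs of Theorem 4 and Proposition 3

**Proof of Theorem 4.** (i) Split the clients into two groups of size at least $\lfloor K/2\rfloor$. If the linear independence in Assumption 3(i) holds in each group, it survives any single deletion.

Fix a group and $i,j,v$, and condition on the set of its clients that access $T$. Let $n$ be their number. The at most $2\kappa$ indicator vectors are independent and have independent entries. In a fixed subspace of dimension $d$, some $d$ coordinates determine the rest. So each indicator vector lies in such a subspace with probability at most $(1-\lambda)^{n-d}$, as in Odlyzko (1988). Adding the vectors one at a time bounds the failure probability by $(2\kappa+1)(1-\lambda)^{n-2\kappa}$, which also covers $n=0$.

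Next,
$$\mathbb E(1-\lambda)^n\le(1-q^3\lambda)^{\lfloor K/2\rfloor}\le e^{-\lambda^4\lfloor K/2\rfloor}.$$
Also $(1-\lambda)^{-2\kappa}\le4^\kappa$ and $2\kappa+1\le2p$. A union bound over two groups and at most $p^3$ triples gives $4p^44^\kappa e^{-\lambda^4\lfloor K/2\rfloor}$. Assumption 3(ii) fails with probability at most $p^4e^{-\lambda^4K}$. Adding the two bounds proves the claim.

(ii) After one deletion, every set of three or four nodes is still a client. Given $T$ and $l\notin T$, choose a three-element set $T'\supseteq T$ that avoids $l$. Comparing the clients $T'$ and $T'\cup\{l\}$ shows that $l$ has coefficient zero in any linear relation. The constant term then vanishes too. For Assumption 3(ii), use the client consisting of $i$, $j$ and a fifth node. ∎

**Proof of Proposition 3.** (a) Since $2^K<p$, two nodes are accessed by exactly the same clients. Name them so that $b\to a$. Replace $Z_a$ by $Z_a+cZ_b$, keeping $E$. The new coefficient matrix is
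$$A'=A+c(I-A)e_ae_b^\top.$$
It respects the same causal order and has $A'_{ab}=A_{ab}+c$. For every client, $Z_{O_k}$ and $B_{O_kO_k}$ are multiplied on the left by the same invertible matrix, so $E_k$ is unchanged. By Proposition 2, every $c$ gives an explanation. Small $c$ preserves the graph, and $c=-A_{ab}$ removes an edge.

(b) Let $\kappa$ sources each point to the same four sinks, and leave all other nodes isolated. There are $4\kappa$ weights. Each client has at most six nonzero residual correlations, those between sinks. If $6K<4\kappa$, the constant rank theorem shows that the fibre of $r$ through a generic $\theta$ has positive dimension. Nearby points of this fibre have the same $\rho$, and Proposition 2 applies.

(c) Take $p=4$, all six bidirected edges, and the directed edges $4\to1$, $4\to2$, $4\to3$. Clients that access node 4 see submatrices of $\Sigma$. The others see correlations among the variables $E_i+\alpha_iE_4$, $i\le3$, where $\alpha_i=A_{i4}$.

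Start from $\Sigma_{i4}=0$ and $\Sigma_{ij}=1/2$ for distinct $i,j\le3$. These three correlations are then
$$\frac{1/2+\alpha_i\alpha_j}{\sqrt{(1+\alpha_i^2)(1+\alpha_j^2)}}.$$
All three equal $3/5$, both at $\alpha=(\tfrac12,\tfrac12,\tfrac12)$ and at $\alpha'=(\tfrac12,\tfrac12,2)$. Up to positive row and column factors, their Jacobian at $\alpha'$ is
$$\begin{pmatrix}1/4&1/4&0\\7/4&0&-1/2\\0&7/4&-1/2\end{pmatrix},$$
which has determinant $7/16$.

By the implicit function theorem, every nearby $(\alpha,\Sigma)$ has a partner $(\alpha',\Sigma)$ with the same residual correlations and $\alpha_3'$ close to $2$. Both $|\alpha_3|$ and $|\alpha_3+2\Sigma_{34}|$ stay close to $1/2$. On the open subset where all $\Sigma_{i4}\ne0$, Proposition 2 makes the partner an explanation on the same graph. If it is sparsest, it violates the conclusion of Theorem 2. If it is not, a sparsest explanation omits a true edge, which also violates that conclusion. ∎
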